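# A Short Proof of Zero Upper Density Convergence for a Stochastic Nonmonotone Line Search Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krejić and Lončar proved that a nonmonotone line search method for minimizing a mathematical expectation converges with zero upper density on compact sets. A short direct proof is given in their setting: the integrand is twice continuously differentiable with locally uniform bounds, and each iteration draws a new independent sample, with predetermined sizes tending to infinity. Probability is used only to show that the sampling errors average to zero. The rest is a telescoping sum along one bounded sequence of iterates. The proof also weakens the hypotheses, since the nonmonotonicity parameters and the errors in the search directions need only tend to zero.

*2020 Mathematics Subject Classification.* Primary 90C15; Secondary 90C30

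*Keywords.* nonmonotone line search, zero upper density, Cesàro mean, sample average approximation

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^p} f(x),\qquad f(x)=E(g(x,\omega)), \tag{1}$$

where $\omega$ ranges over a probability space $(\Omega,\mathcal F,P)$ and $g:\mathbb R^p\times\Omega\to\mathbb R$ is measurable in $\omega$. When the expectation cannot be computed, the $i$th iteration of a method can work with a sample average

$$G_i(x)=\frac1{n(i)}\sum_{j=1}^{n(i)}g(x,\omega_{i,j}). \tag{2}$$

If the sample is renewed in every iteration and $n(i)$ grows slowly, misleading samples may occur infinitely often. Convergence can then be expected only after some iterations are discarded. Wardi [11] showed that, for steepest descent with the Armijo rule [1], it is enough to discard a set of upper density zero. Krejić and Lončar [6, Theorem 3.2] extended this result to inexact search directions and a nonmonotone rule of Li–Fukushima type [7].

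The proof in [6] is the only proof of that theorem known to us. It has three parts. The first shows that, conditionally on the past, $f$ is likely to decrease by a fixed amount when its gradient is large. The second shows that a substantial increase of $f$ is unlikely. The third, which passes from these conditional probabilities to an almost sure statement about density, is an appeal to an abstract convergence theorem [11, Theorem 2.1].

Related methods have been analyzed in other ways. Shapiro and Wardi [8] combined uniform laws of large numbers with deterministic descent arguments. Atenas et al. [2] use uniform error bounds to prove stationarity of all accumulation points of bounded trajectories, for a method in which each sample extends the previous one. Wang, Shanbhag and Xie [10] treat new samples and exact sample gradients, and obtain complexity bounds in expectation under global Lipschitz and variance bounds. For deterministic problems, Grapiglia and Sachs [4] observed that summing the nonmonotone Armijo inequalities remains effective when the relaxation terms merely average to zero.

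Our contribution is a direct proof of the theorem of Krejić and Lončar. We regard the largest error of the sample gradient over a ball as one more relaxation term. These errors do not involve the iterates, so they are independent, and the strong law of large numbers shows that they average to zero. A summation as in [4] then applies to each bounded trajectory, and an elementary lemma of Koopman and von Neumann [5] provides the exceptional set.

Each ingredient is known. Combined in this way, they remove both conditional probability estimates and the abstract theorem. No conditioning is used, and the only result taken without proof, beyond elementary analysis and probability, is the strong law for independent real random variables.

## 2. Preliminaries

We use the notion of convergence from [6, 11]. Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.

**Definition 2.1.** *A set $J$ of integers has upper density*

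$$ud(J)=\limsup_{N\to\infty}\frac{|J\cap[1,N]|}{N}.$$

**Definition 2.2.** *An algorithm for (1) converges with zero upper density on compact sets if the following holds with probability 1: whenever its iterates $\{x_i\}$ are bounded, there is a set $J$ with $ud(J)=0$ such that $\|\nabla f(x_i)\|\to0$ as $i\to\infty$, $i\notin J$.*

The next two assumptions are those of [6, Theorem 3.2], and we keep their labels.

**Assumption A2.** *For each $\omega\in\Omega$, the function $g(\cdot,\omega)$ belongs to $C^2(\mathbb R^p)$.*

**Assumption A3.** *Each compact set $\Gamma\subset\mathbb R^p$ admits a constant $K>0$ with*

$$|g(x,\omega)|+\|\nabla_x g(x,\omega)\|+\|\nabla_x^2 g(x,\omega)\|\le K,\qquad x\in\Gamma,\ \omega\in\Omega. \tag{3}$$

By dominated convergence, $\nabla f(x)=E(\nabla_xg(x,\omega))$. Hence, if $\Gamma$ is a closed ball, then on $\Gamma$ we have $|f|\le K$, and both $\nabla f$ and $\nabla G_i$ are bounded by $K$ and $K$-Lipschitz.

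We also record the sampling model of [6]. It is described there in the text, most explicitly in Section 4, and is not repeated in the statement of the theorem.

**Assumption S.** *The sizes $n(i)$ are predetermined and tend to infinity. The sample points $\omega_{i,j}$ are independent, each with distribution $P$.*

The first lemma contains all the probability that we need. It starts with the usual finite net argument for uniform laws of large numbers.

**Lemma 2.3.** *Assume A2, A3 and S. Let $\Gamma$ be a closed ball and put $e_i=\max_{x\in\Gamma}\|\nabla G_i(x)-\nabla f(x)\|$. Then, with probability 1,*

$$\frac1N\sum_{i=1}^N e_i\to0. \tag{4}$$

*Proof.* Given $\delta>0$, take a finite set $Y\subset\Gamma$ such that every point of $\Gamma$ is within distance $\delta$ of $Y$. Since $\nabla G_i-\nabla f$ is $2K$-Lipschitz on $\Gamma$,

$$e_i\le 2K\delta+\sum_{y\in Y}\|\nabla G_i(y)-\nabla f(y)\|.$$

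Each $\nabla G_i(y)$ is an average of $n(i)$ independent vectors with mean $\nabla f(y)$ and norm at most $K$, so $E\|\nabla G_i(y)-\nabla f(y)\|^2\le K^2/n(i)$. Therefore

$$E(e_i)\le 2K\delta+\frac{|Y|K}{\sqrt{n(i)}}.$$

As $\delta$ is arbitrary, $E(e_i)\to0$.

The variable $e_i$ is a function of the $i$th sample alone, and it is measurable because it is also the supremum over a countable dense subset of $\Gamma$. Thus the $e_i$ are independent, and $0\le e_i\le2K$. By Kolmogorov's strong law [9, Chapter IV, §3], any independent, uniformly bounded real random variables $Z_i$ satisfy $\frac1N\sum_{i=1}^N(Z_i-E(Z_i))\to0$ with probability 1. Taking $Z_i=e_i$ gives (4). □

The second lemma is due to Koopman and von Neumann [5]. We include a proof.

**Lemma 2.4.** *If $a_i\ge0$ and $m_N=\frac1N\sum_{i=1}^Na_i\to0$, then there is a set $J$ with $ud(J)=0$ such that $a_i\to0$ as $i\to\infty$, $i\notin J$.*

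*Proof.* We may assume that $a_i>0$ for some $i\ge1$. Then the sequence $\delta_i=\sup_{N\ge i}\sqrt{m_N}$ is positive, nonincreasing and tends to zero. Let $J=\{i\ge1:a_i>\delta_i\}$. Clearly $a_i\to0$ outside $J$. Moreover,

$$\delta_N\,|J\cap[1,N]|\le\sum_{i=1}^Na_i\le N\delta_N^2,$$

so $|J\cap[1,N]|/N\le\delta_N\to0$. □

## 3. The Nonmonotone Line Search Method and Its Convergence

The following is Algorithm 3.1 of [6].

**Algorithm 3.1.** *Input:* $x_0\in\mathbb R^p$, sample sizes $n(i)$, numbers $\epsilon_i>0$, and $\alpha,\beta\in(0,1)$. For $i=0,1,2,\dots$ perform these steps.

**Step 1.** Draw $\omega_{i,1},\dots,\omega_{i,n(i)}$ and form $G_i$ by (2).

**Step 2.** Select a vector $h_i\in\mathbb R^p$.

**Step 3.** Let $t_i$ be the first of the numbers $t=1,\beta,\beta^2,\dots$ for which

$$G_i(x_i-th_i)-G_i(x_i)\le-\alpha t\|h_i\|^2+\epsilon_i, \tag{5}$$

and put $x_{i+1}=x_i-t_ih_i$.

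Step 3 terminates because $G_i$ is continuous and $\epsilon_i>0$. Denote the error in the search direction by

$$d_i=\|h_i-\nabla G_i(x_i)\|.$$

Theorem 3.2 of [6] assumes $\sum_i\epsilon_i<\infty$ and $d_i/\epsilon_i\to0$. These conditions imply (6) below, so that theorem is contained in the following one.

**Theorem 3.2.** *Assume A2, A3 and S, and suppose that, with probability 1,*

$$\epsilon_i\to0\quad\text{and}\quad d_i\to0. \tag{6}$$

*Then Algorithm 3.1 converges with zero upper density on compact sets. In particular, with probability 1, if $\{x_i\}$ is bounded, then there is a set $J$ with $ud(J)=0$ such that every accumulation point of $\{x_i\}_{i\notin J}$ is a stationary point of (1).*

*Proof.* With probability 1, (4) holds simultaneously for all closed balls with center $0$ and integer radius. Fix an outcome for which this is true, (6) holds, and $\{x_i\}$ is bounded. From now on the argument is deterministic.

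By (3) the vectors $\nabla G_i(x_i)$ are bounded, and by (6) so are the $h_i$. Hence one of these balls, $\Gamma$, contains all the points $x_i$ and $x_i-h_i$. Let $D$ be its diameter, and let $K$ and $e_i$ be as in (3) and Lemma 2.3.

Consider first the accepted step. By (5) and the mean value theorem for $G_i-f$ on $\Gamma$,

$$\alpha t_i\|h_i\|^2\le G_i(x_i)-G_i(x_{i+1})+\epsilon_i\le f(x_i)-f(x_{i+1})+De_i+\epsilon_i .$$

The values of $f$ telescope, so (4) and (6) give

$$\frac\alpha N\sum_{i=1}^Nt_i\|h_i\|^2\le\frac{2K}N+\frac1N\sum_{i=1}^N(De_i+\epsilon_i)\to0 .$$

Lemma 2.4, applied to $a_i=t_i\|h_i\|^2+e_i$, yields a set $J$ with $ud(J)=0$ such that

$$t_i\|h_i\|^2\to0\quad\text{and}\quad e_i\to0\qquad(i\to\infty,\ i\notin J). \tag{7}$$

To remove the factor $t_i$ we use the last rejected step, as in the classical analysis of the Armijo rule [3, Section 1.2]. If $t_i<1$, then $t=t_i/\beta\le1$ violates (5). The segment from $x_i$ to $x_i-th_i$ lies in $\Gamma$, and $\nabla G_i(x_i)^Th_i\ge\|h_i\|^2-d_i\|h_i\|$. Taylor's formula therefore gives

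$$-\alpha t\|h_i\|^2<G_i(x_i-th_i)-G_i(x_i)\le-t\|h_i\|^2+td_i\|h_i\|+\frac K2t^2\|h_i\|^2 .$$

Dividing by $t$, we obtain

$$(1-\alpha)\|h_i\|^2\le d_i\|h_i\|+\Big(1+\frac K{2\beta}\Big)t_i\|h_i\|^2. \tag{8}$$

This inequality is trivial if $t_i\ge1$, so it holds for every $i$.

Since $\{h_i\}$ is bounded, (6)–(8) show that $h_i\to0$ outside $J$. Consequently,

$$\|\nabla f(x_i)\|\le e_i+d_i+\|h_i\|\to0\qquad(i\to\infty,\ i\notin J).$$

The statement about accumulation points follows from the continuity of $\nabla f$. □

**Remark 3.3.** In [6] the step is $\beta^{k(i)}$, where $k(i)$ is the smallest admissible integer. Step 3 takes this integer to be nonnegative, as is usual in backtracking. If negative integers are allowed and the smallest admissible one exists, the proof applies unchanged, since it does not assume $t_i\le1$.

**Remark 3.4.** Section 4 of [6] asks whether the condition $d_i/\epsilon_i\to0$ can be weakened, possibly with a different type of convergence. Theorem 3.2 replaces it by $d_i\to0$ and keeps the type of convergence. Direction errors that do not vanish, as may result from a fixed finite difference increment, are not covered.

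## 4. An Example

The following example is not needed for the proof. It shows that the condition $n(i)\to\infty$ cannot simply be omitted, and that $J$ may have to be infinite.

Let $p=1$, let $\omega=\pm1$ with equal probabilities, and let $g(x,\omega)=\frac12(x-\omega)^2$. Then A2 and A3 hold, and $\nabla f(x)=x$. Take $\alpha\le\frac12$, $\epsilon_i=2^{-i}$ and $h_i=\nabla G_i(x_i)$. Step 3 always accepts $t=1$, so $x_{i+1}$ is the mean of the $i$th sample. In particular, the iterates are bounded.

If $n(i)=1$ for all $i$, then $|\nabla f(x_i)|=1$ for all $i\ge1$, and the conclusion of the theorem fails.

If $n(i)=\lceil\log_2(i+2)\rceil$, the theorem applies. However, the events $\{x_{i+1}=1\}$ are independent and have probabilities $2^{-n(i)}\ge1/(2i+4)$. By the second Borel–Cantelli lemma, with probability 1 we have $\nabla f(x_i)=1$ for infinitely many $i$.
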